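\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
Complete Reachability for Connected Teams of Spherical Agents in Free Space, with Application to Cooperative Temporal Logic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which formations a team of $N$ spherical agents in obstacle-free $\mathbb{R}^n$, $n\geq2$, can reach when it must avoid collisions and keep its proximity graph connected, but may exchange links. We prove that, as long as touching agents are within range of each other, every connected collision-free configuration can be reached from every other one. If no range is smaller than the largest sum of two radii, this can be done at unit speed in the time of a translation plus $O(N)$ times the largest range. The constant depends only on $n$, and the order is optimal in the worst case. The proofs rest on a mode switching rule that unfolds a connected team into a line without bringing nearby agents closer. When the range condition and the initial constraints hold strictly, we obtain an exact realizability criterion and a control strategy for cooperative linear temporal logic tasks over services, under uncertain second-order dynamics. The strategy uses a common clock and one exchange of initial positions.
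\end{abstract}

\section{INTRODUCTION}

Temporal logic planning for multi-agent systems separates a discrete question, namely which services to provide and in what order, from a continuous one, namely how to move the team between the places where they are provided \cite{guo14,guo16,VD}. The separation is only as good as the set of transitions that the continuous layer can deliver.

For physical teams, two constraints restrict these transitions in opposite ways. Collision avoidance keeps the agents apart, while connectivity keeps them together. Verginis and Dimarogonas \cite{VD} showed that both can be respected from \emph{all} collision-free connected initial configurations, provided that one agent at a time has a goal and the others follow it. This suffices for local tasks. Their design is motivated, however, by cooperative tasks, in which several agents must be at prescribed places at once. This raises a basic question: which transitions of the whole team are possible at all, and how long do they take?

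The controllers of \cite{guo16,VD} preserve the initial edges, and the recent formation controller of \cite{sek} preserves prescribed edges between switches of the topology. Fixed edges exclude simple cooperative tasks, as Section~\ref{sec:example} shows. Controllers that exchange links \cite{ZP,RG} keep the graph connected, but do not guarantee that a given formation is reached. Reachability under link exchange was studied in \cite{SM} for the range constraint alone. Point agents can contract until their graph is complete, whereas solid agents cannot, and a knotted or interlocked team might conceivably be trapped. Indeed, planar trees and spatial chains of bars can lock \cite{trees,CJ}, and connected planning on general graphs is PSPACE-complete \cite{tateo}. Universal reconfiguration is known for modules on a lattice \cite{DP,abel}, and \cite{fekete} gives fast parallel schedules for labeled lattice robots in sufficiently thick shapes. These results depend on the lattice.

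In this paper, we answer the question for labeled spherical agents in obstacle-free $\mathbb{R}^n$, $n\geq2$. First, if touching agents are in range, then \emph{all} connected collision-free configurations are mutually reachable (Theorem~\ref{th:reach}). This covers every choice of radii allowed in \cite{VD}. Second, any point set that is connected at a common range $D$ can be unfolded into a line in time $O(ND)$, so that it stays connected and no two points at distance less than $D$ ever approach each other (Theorem~\ref{th:unfold}). Third, if no range is below the largest sum of two radii, every transition takes a translation plus time linear in $N$, however tightly the team is packed (Theorem~\ref{th:time}). Finally, when the range condition and the initial constraints are strict, we characterize the realizable cooperative service tasks and design a controller for them (Theorem~\ref{th:ltl}). We know of no earlier proof of the first statement, even for equal discs.

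The model, the task semantics and the use of binary modes follow \cite{VD}. Here the modes are assigned by the geometry rather than by priorities. Passing through a line is a standard device in lattice reconfiguration \cite{DP,abel}. Unfolding by expansion comes from the carpenter's rule theorem \cite{CDR}; Theorem~\ref{th:unfold} is an analogue for proximity graphs that holds in every dimension $n\geq 2$. Releasing an old contact when a new one closes a cycle appears in the sampling algorithm of \cite{KW}. The tracking law is a standard prescribed performance design \cite{BR}.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the results and their proofs. An example follows in Section~\ref{sec:example}, and Section~\ref{sec:concl} closes with open questions.

\section{Notation and Preliminaries}\label{sec:prelim}

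\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathcal{N}\coloneqq\{1,\dots,N\}$. A \emph{motion} of duration $T$ is a map $y=(y_1,\dots,y_N):[0,T]\to\mathbb{R}^{nN}$ in which every $y_i$ is $1$-Lipschitz. A unit vector $e$ is fixed throughout. Once an origin is chosen, the line $\mathbb{R}e$ is the \emph{axis}, $z_i\coloneqq\langle y_i,e\rangle$ is the \emph{height} of agent $i$, and $\rho_i\coloneqq\|y_i-z_ie\|$ is its distance from the axis. The symbol $e_\perp$ denotes a unit vector orthogonal to $e$.

\subsection{Task Specification in LTL}
A linear temporal logic (LTL) formula $\phi$ over a finite set $\Psi$ is evaluated on infinite words $\sigma_1\sigma_2\dots$ with letters $\sigma_\ell\subseteq\Psi$. The operators $\square$ and $\lozenge$ mean always and eventually. We use two standard facts \cite{BK}: the words satisfying $\phi$ form the language of a computable B\"uchi automaton, and a B\"uchi automaton with nonempty language accepts an eventually periodic word.

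\section{Problem Formulation}\label{sec:problem}

There are $N\geq2$ agents in $\mathbb{R}^n$, $n\geq2$. Agent $i$ occupies the open ball $\mathcal{A}_i(x_i)$ with center $x_i$ and radius $r_i>0$, and obeys
\begin{equation}\label{eq:dyn}
\dot x_i=v_i,\qquad B_i\dot v_i+f_i(x_i,v_i)+g_i=u_i,
\end{equation}
where $g_i$ is a known gravity vector and $u_i\in\mathbb{R}^n$ is the input.

\begin{assumption}\label{as:dyn}
The matrices $B_i$ are constant, symmetric and positive definite, and the $f_i$ are locally Lipschitz. Neither is known to the controller.
\end{assumption}

For $i\neq j$, let $r_{ij}\coloneqq r_i+r_j$ and let $d_{ij}=d_{ji}$ be the range of the pair. Put $\bar d\coloneqq\max d_{ij}$. The graph $\mathcal{G}(x)$ joins $i$ and $j$ when $\|x_i-x_j\|\leq d_{ij}$.

\begin{assumption}\label{as:range}
Touching agents are in range, i.e., $r_{ij}\leq d_{ij}$ for all $i\neq j$.
\end{assumption}

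In \cite{VD}, $d_{ij}$ is the smaller of two sensing radii, and Assumption~\ref{as:range} holds strictly. The time bounds will use the stronger condition
\begin{equation}\label{eq:uniform}
\max_{i\neq j}r_{ij}\leq\min_{i\neq j}d_{ij}.
\end{equation}
It coincides with Assumption~\ref{as:range} if the radii are equal or the ranges are equal.

\begin{definition}
The \emph{admissible set} $\mathcal{X}$ consists of the $x$ for which $\|x_i-x_j\|\geq r_{ij}$ for all $i\neq j$ and $\mathcal{G}(x)$ is connected. Its subset $\mathcal{X}^\circ$ consists of the $x$ for which these inequalities are strict and the pairs with $\|x_i-x_j\|<d_{ij}$ form a connected graph.
\end{definition}

Each $\psi\in\Psi$ is a service that can be provided on an open set $\mathcal{R}_\psi\subseteq\mathbb{R}^{nN}$ of team configurations. A service of agent $i$ at a point $c$, as in \cite{VD}, corresponds to $\{x:c\in\mathcal{A}_i(x_i)\}$. A cooperative service may constrain any number of agents. For a letter $\sigma$, let $\mathcal{R}_\sigma\coloneqq\bigcap_{\psi\in\sigma}\mathcal{R}_\psi$.

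\begin{definition}\label{def:sat}
A trajectory $x(t)$ \emph{satisfies} $\phi$ if there are times $t_1<t_2<\dots$ tending to infinity and a word $\sigma_1\sigma_2\ldots\models\phi$ with $x(t_\ell)\in\mathcal{R}_{\sigma_\ell}$ for all $\ell$.
\end{definition}

As in \cite{VD}, the formula refers to the services that the team chooses to provide. It therefore cannot forbid passage through a region.

\begin{problem}\label{pr}
Given $\phi$, $x(0)\in\mathcal{X}^\circ$ and $v(0)$, determine whether there are inputs under which $x(t)$ satisfies $\phi$ and stays in $\mathcal{X}$ for all $t\geq0$, and design them if there are.
\end{problem}

\section{Main Results}\label{sec:main}

The solution has three layers. A discrete plan selects a sequence of admissible configurations, with no regard to how they can be joined (Section~\ref{sec:plan}). A switching rule then produces a reference motion between any two of them (Sections~\ref{sec:rule}--\ref{sec:linear}). A feedback law makes \eqref{eq:dyn} follow that reference (Sections~\ref{sec:control} and \ref{sec:hybrid}).

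\subsection{Discrete Plan Synthesis}\label{sec:plan}

Call a letter $\sigma$ \emph{feasible} if $\mathcal{X}\cap\mathcal{R}_\sigma\neq\emptyset$. This is a static condition on a single configuration. It is decidable for semialgebraic sets and rational data, although we make no claim of efficiency.

Suppose that Assumption~\ref{as:range} holds strictly. Then $\mathcal{X}^\circ$ is dense in $\mathcal{X}$. To see this, take $x\in\mathcal{X}$, group the agents into the components of the graph of pairs with $\|x_i-x_j\|<d_{ij}$, and join the groups by a tree of edges of $\mathcal{G}(x)$. Arbitrarily small translations of the groups shorten all the edges of this tree. They cause no collision, since agents in different groups start at distance at least $d_{ij}>r_{ij}$. A small dilation then gives a point of $\mathcal{X}^\circ$.

Hence each feasible letter has a representative $c(\sigma)\in\mathcal{X}^\circ\cap\mathcal{R}_\sigma$. Restrict the automaton of $\phi$ to feasible letters. If its language is nonempty, choose an eventually periodic word $\sigma_1\sigma_2\dots$ in it. The plan is
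\begin{equation}\label{eq:plan}
c^0\coloneqq x(0),\qquad c^\ell\coloneqq c(\sigma_\ell),\quad \ell\geq1.
\end{equation}

\subsection{The Mode Switching Rule}\label{sec:rule}

Fix thresholds $D_{ij}=D_{ji}>0$. Agents $i$ and $j$ are \emph{bonded} if $\|y_i-y_j\|\leq D_{ij}$. A configuration is \emph{cohesive} if its bond graph is connected, and a motion is cohesive if all its configurations are. Let
\[
h_{ij}\coloneqq\min\{\|y_i-y_j\|,D_{ij}\}^2.
\]
The \emph{loss} of a motion is the supremum of $h_{ij}(t)-h_{ij}(t')$ over all pairs and all $t\leq t'$. It is subadditive under concatenation. A motion of loss zero is \emph{lossless}. We shall use two observations.

First, if $r_{ij}\leq D_{ij}\leq d_{ij}$, a cohesive lossless motion that starts in $\mathcal{X}$ stays in $\mathcal{X}$.

Second, consider cohesive motions from a fixed configuration, with durations at most $T$ and losses tending to zero. Extend them to $[0,T]$ by resting. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a lossless motion. The limit is cohesive, because the cohesive configurations form a closed set.

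\begin{lemma}\label{lem:contract}
If $r_{ij}\leq D_{ij}\leq d_{ij}$ for all pairs, every $x\in\mathcal{X}$ can be moved within $\mathcal{X}$ to a cohesive configuration in time at most $N\bar d$.
\end{lemma}
\begin{proof}
If the bond graph has several components, join them by a tree of edges of $\mathcal{G}$. Take a leaf component, with tree edge $(i,j)$ and $i$ in the leaf. Translate it so that $y_i$ heads straight for $y_j$, and stop when it first bonds to another agent. This takes time at most $\bar d$. No tree edge lengthens, and no pair across components comes closer than $D_{ij}$. The number of components has dropped, so fewer than $N$ repetitions suffice.
\end{proof}

The switching rule takes a cohesive configuration, a unit vector $w$, and two disjoint nonempty sets of agents, the \emph{drivers} $P_0$ and the \emph{anchors} $Q$. It maintains a set $P$ of \emph{pushed} agents, which starts as $P_0$ and never shrinks.
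\begin{itemize}
\item Whenever $j\notin P\cup Q$ is bonded to some $i\in P$ with $\langle y_j-y_i,w\rangle>0$, add $j$ to $P$. Repeat until there is no such $j$.
\item Set $\mathsf{md}_j=0$ if $j\in Q$, or if a path of bonds that avoids $P$ joins $j$ to $Q$. Otherwise set $\mathsf{md}_j=1$.
\item Move according to $\dot y_j=\mathsf{md}_j\,w$.
\end{itemize}
Agents in mode $0$ are \emph{resting}. Agents in mode $1$ outside $P$ are \emph{carried}. A carried agent is thus set down as soon as it has another route to the anchors, and this is how links are exchanged.

\begin{lemma}\label{lem:rule}
The rule switches finitely many times, and the following hold on any interval $[0,T]$.
\begin{enumerate}
\item[(i)] Every agent is joined to $P_0\cup Q$ by a path of bonds.
\item[(ii)] Every $i\in P$ satisfies $\langle y_i,w\rangle\geq\min_{p\in P_0}\langle y_p,w\rangle$.
\item[(iii)] Let $\gamma\geq0$. Suppose that $\langle y_p(0)-y_q,w\rangle\geq-\gamma$ for every driver $p$ and every anchor $q$ that is bonded to a non-anchor at some time in $[0,T)$. Then the loss is at most $\gamma^2$.
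\end{enumerate}
\end{lemma}
\begin{proof}
With the modes frozen, relative positions change only between moving and resting agents. A switch therefore occurs only if a carried agent bonds to a resting one, or if some $i\in P$ bonds to a resting $j\notin Q$ with $\langle y_j-y_i,w\rangle>0$. This inner product decreases with time. In both cases, then, the pair was not bonded at the previous switch, so the next switch, if any, occurs at a well-defined later time. The set $P$ grows at most $N$ times, and while it is constant every switch enlarges the resting set. Hence there are finitely many switches.

A pushed agent is reached from a driver by a chain of bonds along which $\langle\cdot,w\rangle$ increases, and that chain moves rigidly from then on. This gives (ii), and (i) for pushed agents. Resting agents satisfy (i) by definition. If (i) holds at a switch, each component of carried agents is bonded to $P$. These bonds persist up to and including the next switch, so (i) follows by induction.

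For (iii), $h_{ij}$ can decrease only while a moving agent $i$ is bonded to a resting agent $j$. Then $i\in P$, and
\[
\tfrac{d}{dt}\|y_i-y_j\|^2=2\langle y_i-y_j,w\rangle .
\]
If $j\notin Q$, this is nonnegative, since otherwise $j$ would be pushed. If $j\in Q$, it is at least $2(t-\gamma)$ by (ii). Thus $\dot h_{ij}\geq2\min\{t-\gamma,0\}$ almost everywhere, and integration gives (iii).
\end{proof}

We also use the rule along curved paths. Suppose that a driver $p$ is bonded to an anchor $q$, and that
\begin{equation}\label{eq:polar}
y_p=y_q+R(\sin\theta\,e_\perp+\cos\theta\,e'),
\end{equation}
with $e'=\pm e$ and $0\leq\theta<\pi$. To \emph{roll $p$ about $q$ towards $e'$}, inscribe $m$ equal chords in the arc from angle $\theta$ to angle $0$, and restart the rule on each chord. Each chord has length $\lambda\leq R\theta/m$ and direction
\begin{equation}\label{eq:chord}
w=-\cos\vartheta\,e_\perp+\sin\vartheta\,e',\qquad0<\vartheta<\theta.
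\end{equation}
At its start, $\langle y_p-y_q,w\rangle=-\lambda/2$.

A roll lasts at most $R\theta$, and $p$ stays bonded to $q$. By Lemma~\ref{lem:rule}(i), it is cohesive if $P_0$ and $Q$ each induce a connected bond graph. If Lemma~\ref{lem:rule}(iii) applies on every chord with $\gamma=\lambda/2$, its loss is at most
\begin{equation}\label{eq:rollloss}
m\lambda^2/4\leq\pi^2R^2/(4m).
\end{equation}

\subsection{Complete Reachability}\label{sec:reach}

\begin{theorem}\label{th:reach}
Let $n\geq2$ and let Assumption~\ref{as:range} hold. Then any two configurations in $\mathcal{X}$ are joined by a motion that stays in $\mathcal{X}$.
\end{theorem}
\begin{proof}
Take $D_{ij}=r_{ij}$. Motions can be reversed, and $\mathcal{X}$ is invariant under translations. It therefore suffices to reach a row of touching balls, parallel to $e$, in the order $1,\dots,N$. By Lemma~\ref{lem:contract}, we may start from a cohesive configuration.

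\emph{Reaching a row.} Put the origin at agent $1$. We grow a set $S$ of agents on the axis whose bond graph is connected, starting from $S=\{1\}$. Let $q$ be a highest member of $S$ that is bonded to some $p\notin S$. If $p$ is on the axis, add it to $S$. Otherwise roll $p$ about $q$ towards $e$, with $P_0=\{p\}$ and $Q=S$. Interrupt the roll as soon as a member of $S$ higher than $q$ bonds to an agent outside $S$, and choose $q$ and $p$ again. If the roll is completed, add $p$ to $S$.

Each interruption raises $q$. Hence $S$ grows after at most $|S|$ rolls, and all the agents are on the axis after at most $N^2$ rolls. The motion is cohesive and lasts at most $\pi N^2\bar d$.

During a roll, only anchors no higher than $q$ are bonded to non-anchors. Since $\langle w,e\rangle>0$ by \eqref{eq:chord}, Lemma~\ref{lem:rule}(iii) applies with $\gamma=\lambda/2$. By \eqref{eq:rollloss}, the total loss tends to zero as $m\to\infty$. In the limit we obtain a cohesive lossless motion, hence a motion in $\mathcal{X}$, that ends on the axis. There only consecutive balls can touch, so all consecutive balls do.

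\emph{Reordering the row.} It suffices to exchange two consecutive agents $p,q$. Put the origin at their contact point, and rotate the pair rigidly about it through the angle $\pi$, in a plane containing the axis. Meanwhile, slide the agents below the pair, if any, rigidly along the axis. Keep them at the highest position for which each such agent $i$ satisfies
\begin{equation}\label{eq:slide}
z_i\leq z_j-\sqrt{r_{ij}^2-\rho_j^2},\qquad j\in\{p,q\}.
\end{equation}
They then touch the pair without overlapping it. Their position is Lipschitz in the angle, because $\rho_j\leq r_j<r_{ij}$.

From $z_j^2+\rho_j^2=r_j^2$ we get $r_{ij}^2-\rho_j^2\geq(r_i+|z_j|)^2$. So \eqref{eq:slide} implies $z_i\leq-r_i$, and these balls stay below the origin. Treat the agents above the pair symmetrically. The two groups cannot overlap, and the rotation ends in a row of touching balls with $p$ and $q$ exchanged.
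\end{proof}

For $d_{ij}=r_{ij}$, the set $\mathcal{X}$ is the space of connected packings of balls, known as branched polymers \cite{KW}. Theorem~\ref{th:reach} shows that this space is path-connected for all radii and all $n\geq2$. For planar discs, this is the degree-zero part of a conjecture of M\'esz\'aros and Postnikov on its cohomology \cite{MP}.

\subsection{Reconfiguration in Linear Time}\label{sec:linear}

In the last proof, the point of contact may climb along the whole row before one agent is added. We now insert each agent in a time independent of $N$. Throughout this subsection, $D_{ij}=D$ for all pairs. A \emph{file} is a set of agents on a line parallel to $e$, with consecutive ones at distance exactly $D$.

Given a file $S$ on the axis, call the other agents \emph{free}. A free agent is an \emph{intruder} if its distance to the nearest member of $S$ is less than $D$, and a \emph{contact} if that distance equals $D$.

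\begin{lemma}\label{lem:clear}
In a cohesive configuration, let $Q$ be $S$, or $S$ together with one contact. Let $w\perp e$ be a unit vector, and let $b,\Delta\geq0$ satisfy $\langle y_q,w\rangle\leq b$ for all $q\in Q$ and
\[
\|y_j-y_q\|^2\geq D^2-\Delta
\]
for all free $j$ and all $q\in S$. Then there is a cohesive lossless motion that fixes $Q$ and the intruders with $\langle y_j,w\rangle<b$, and after which there are no other intruders. Its duration $T$ satisfies $2bT+T^2\leq\Delta$.
\end{lemma}
\begin{proof}
Apply the rule with anchors $Q$, taking as drivers the intruders with $\langle y_j,w\rangle\geq b$. Whenever a driver ceases to be an intruder, restart with the remaining drivers, until none is left. The drivers are bonded to $S$, so the motion is cohesive. It is lossless by Lemma~\ref{lem:rule}(iii) with $\gamma=0$, so no new intruder appears. The other intruders are never pushed, by Lemma~\ref{lem:rule}(ii), and they rest because they are bonded to $S$. Finally, an agent that is still a driver at time $t$ has increased its squared distance to every member of $S$ by at least $2bt+t^2$.
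\end{proof}

Define
\[
\kappa_n\coloneqq2+\frac{\pi}{6}\Big(5+2^n\sqrt{(n-1)/3}\Big),
\]
so that $\kappa_2<5.9$ and $\kappa_3<8.1$.

\begin{theorem}\label{th:unfold}
Let $n\geq2$, and consider $N$ points whose graph of pairs at distance at most $D$ is connected. There is a motion of duration at most $\kappa_nND$ that ends in a file, keeps this graph connected, and makes $\min\{\|y_i-y_j\|,D\}$ nondecreasing for every pair.
\end{theorem}
\begin{proof}
Put the origin at agent $1$, start with $S=\{1\}$, and fix an integer $m$. We add one agent to the file $S$ by a cohesive motion of duration at most $\kappa_nD$ and loss $O(D^2/m)$. Repeating this $N-1$ times and letting $m\to\infty$ proves the theorem. Let $\rho_*\coloneqq\sqrt3D/2$. This is the distance from the axis of a point at distance $D$ from two consecutive members of $S$.

\emph{Step 1: removing the intruders.} Apply Lemma~\ref{lem:clear} with $Q=S$, $b=0$ and $\Delta=D^2$, first with $w=e_\perp$ and then with $w=-e_\perp$. This takes time at most $2D$ and leaves no intruder. By cohesion, there is a contact.

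\emph{Step 2: producing a contact $p$ with $\rho_p\leq\rho_*$.} We proceed in rounds, each of which starts without intruders. At the start of a round, let the \emph{leader} $p$ be a contact closest to the axis. Write it in the form \eqref{eq:polar}, with $q\in S$, $R=D$ and $\theta\leq\pi/2$, so that $\rho_p=D\sin\theta$. If $\theta\leq\pi/3$, the step is finished. Otherwise the round has two parts.

(a) Move $p$ at unit speed along the circular arc on which $\theta$ decreases. Since $|z_p-z_q|\leq D/2$ while $\theta\geq\pi/3$, the leader remains a contact. Give the velocity of $p$ to its whole component in the bond graph of the free agents, and keep all other agents still. This component can only grow, and it does so at the instant a new bond forms. Hence $h_{ij}$ is constant for free pairs. The motion is cohesive, because the moving component is attached to $S$ through $p$ and the other components keep their bonds to $S$.

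The velocity of $p$ orthogonal to $e$ points straight at the axis. Therefore no free agent approaches the axis faster than $p$ does, and the set
\[
Z\coloneqq\{j\text{ free}:\rho_j<\rho_p\}
\]
can only shrink. Initially no member of $Z$ is bonded to $S$. At the first instant at which some are, they are contacts and belong to the moving component. Make one of them with least $\rho_j$ the new leader, and continue with its own $q$, $e_\perp$, $e'$ and $\theta$. This lowers $\theta$, strictly shrinks $Z$, and again leaves no member of $Z$ bonded to $S$. In particular, there are fewer than $N$ changes of leader in a round.

Stop as soon as $\theta\leq\pi/3$ or time $D/m$ has elapsed, and let $s$ be the elapsed time. No intruder lies in $Z$, either before or after a change of leader, and every leader that moved had $\rho_p\geq\rho_*$. So every intruder $j$ now satisfies
\begin{equation}\label{eq:outside}
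\rho_j\geq\max\{\rho_p,\rho_*\}.
\end{equation}
Moreover, every free agent is at distance at least $D-s$ from $S$.

(b) We remove the new intruders without moving $p$. Choose an orthonormal basis $e_1,\dots,e_{n-1}$ of the hyperplane orthogonal to $e$, with $y_p-z_pe=\rho_pe_1$. Apply Lemma~\ref{lem:clear} successively to the $2^{n-1}$ vectors
\[
w=\frac{\pm e_1\pm\dots\pm e_{n-1}}{\sqrt{n-1}},
\]
each time with
\[
Q=S\cup\{p\},\quad b=\frac{\max\{\rho_p,\rho_*\}}{\sqrt{n-1}},\quad\Delta=2Ds.
\]
The hypotheses hold, since $|\langle y_p,w\rangle|=\rho_p/\sqrt{n-1}$ and lossless motions preserve the bound involving $\Delta$. If the signs in $w$ match those of the coordinates of an intruder $j$, then
\[
\langle y_j,w\rangle=\frac{\sum_k|\langle y_j,e_k\rangle|}{\sqrt{n-1}}\geq\frac{\rho_j}{\sqrt{n-1}}\geq b
\]
by \eqref{eq:outside}. An intruder stays in place until an application removes it, so none is left at the end. Each application lasts at most $Ds/b\leq2s\sqrt{(n-1)/3}$.

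Since $p$ is still a contact, the next round starts with an angle that is no larger. The angle starts at most at $\pi/2$ and falls at rate $1/D$ during (a). Hence there are finitely many rounds, and their times $s$ sum to at most $\pi D/6$. Step 2 therefore lasts at most
\[
\frac{\pi D}{6}\Big(1+2^n\sqrt{(n-1)/3}\Big).
\]
Throughout the step, $h_{ij}$ is nondecreasing for free pairs. For a free agent and a member of $S$, it lies in $[D^2-2D^2/m,D^2]$. So the loss of the whole step is at most $2D^2/m$.

\emph{Step 3: inserting $p$.} Now \eqref{eq:polar} holds with $R=D$ and $\theta\leq\pi/3$. Let $S^+$ be the part of $S$ strictly beyond $q$ in the direction $e'$, and let $S^-\coloneqq S\setminus S^+$. If $S^+\neq\emptyset$, let $q'$ be its member at $y_q+De'$. Since $p$ is not an intruder, in this case $\theta=\pi/3$ and
\begin{equation}\label{eq:groove}
y_{q'}-y_p=-\rho_*e_\perp+\tfrac{D}{2}e'.
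\end{equation}
In particular, $p$ is bonded to $q'$.

Roll $p$ about $q$ towards $e'$, with drivers $\{p\}\cup S^+$ and anchors $S^-$. Both sets have connected bond graphs. By \eqref{eq:chord}, every chord has $\langle w,e'\rangle>0$ and $\langle w,e_\perp\rangle<0$. Thus $q$ maximizes $\langle\cdot,w\rangle$ over the anchors and, by \eqref{eq:groove}, $p$ minimizes it over the drivers. Hence \eqref{eq:rollloss} applies.

The drivers have moved rigidly, so \eqref{eq:groove} still holds. If $S^+\neq\emptyset$, next roll $q'$ about $p$ towards $e'$, with drivers $S^+$ and anchors $S^-\cup\{p\}$. Again \eqref{eq:rollloss} applies, since $\langle w,e'\rangle>0$. Now $S\cup\{p\}$ is a file on the axis. The two rolls take time at most $2\pi D/3$, and the three steps together take at most $\kappa_nD$.
\end{proof}

It remains to reorder the file. An exchange of two neighbors shortens the file temporarily, and many simultaneous exchanges would force its ends to travel far. We avoid this by shortening it in one place while lengthening it nearby.

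\begin{lemma}\label{lem:sort}
A file of $N$ agents can be moved to a file with any prescribed order, in time at most $25ND$, by a cohesive motion in which all distances are at least $D$.
\end{lemma}
\begin{proof}
Extend the file in both directions by fictitious agents, and number the places by integers. The pair in places $j,j+1$ is \emph{folded by} $\theta\in[0,\pi/2]$ if, for a point $o$ on the axis, its agents are at $o\mp\frac D2(\cos\theta\,e+\sin\theta\,e_\perp)$, and the agents in places $j-1,j+2$ are at $o\mp\frac12L(\theta)e$. Here
\[
L(\theta)\coloneqq D\Big(\cos\theta+\sqrt{4-\sin^2\theta}\Big)
\]
decreases strictly from $3D$ to $\sqrt3D$. Folded pairs will always be separated by an agent on the axis.

Consecutive agents are at distance $D$, and the four agents in places $j-1,\dots,j+2$ are at mutual distance at least $D$. Any other nonconsecutive pair has an agent outside the folded pairs strictly between its members, so its heights differ by at least $\sqrt3D$. At $\theta=\pi/2$ the two folded agents have equal heights, and they can be unfolded in either order.

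In stage $k$, exactly the pairs with $j\equiv3k\pmod7$ are folded, each by $\pi/2$. To reach stage $k+1$, decrease their common angle $\theta$ to $0$ while increasing the common angle $\theta'$ of the pairs with $j\equiv3k+3$ to $\pi/2$. Keep $L(\theta)+L(\theta')$ constant, so that the agents in places congruent to $3k+5$ and $3k+6$ can stay still. With time defined by
\[
dt=|dL(\theta)|+\tfrac D2\big(|d\theta|+|d\theta'|\big),
\]
all speeds are at most one. The change of stage lasts $(3-\sqrt3+\pi/2)D<3D$.

In seven consecutive stages, every adjacent pair of places is folded once. Thus seven stages realize any set of disjoint adjacent transpositions. By odd--even transposition sort, every permutation of $N$ items is a product of $N$ such sets \cite[Sec.~5.3.4]{knuth}. Hence $7N$ stages suffice. Fictitious agents are never exchanged, so the real agents occupy consecutive places and stay cohesive by themselves.

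To enter the first stage or leave the last, vary all the angles together while holding one real agent still. Each vector between consecutive agents turns no faster than $\theta$, so this takes time at most $\pi ND/2$. The total is at most $(21+\pi)ND$.
\end{proof}

\begin{theorem}\label{th:time}
Let $n\geq2$ and let \eqref{eq:uniform} hold. Any $x,x'\in\mathcal{X}$ are joined by a motion in $\mathcal{X}$ of duration at most
\begin{equation}\label{eq:time}
\min_{i\in\mathcal{N}}\|x_i-x_i'\|+C_nN\bar d,\qquad C_n\coloneqq4\kappa_n+54.
\end{equation}
If all ranges equal $\bar d$, there are $x,x'\in\mathcal{X}$ with $x_1=x_1'$ for which every motion lasts at least $2(N-1)\bar d$.
\end{theorem}
\begin{proof}
Take $D=\min d_{ij}$. Lemma~\ref{lem:contract} and Theorem~\ref{th:unfold} move $x$ and $x'$ to files within $\mathcal{X}$. Use Lemma~\ref{lem:sort} to give the first file the order of the second. Translate it onto the second, and reverse the motion of $x'$. Apart from the translation, this takes time $T\leq(2\kappa_n+27)N\bar d$. For every $i$, the translation has length at most $\|x_i-x_i'\|+T$, which gives \eqref{eq:time}.

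For the lower bound, let $x$ be a file with spacing $\bar d$ and agent $1$ at one end, and let $x'$ be its reflection in the point $x_1$. The agent at the other end must travel $2(N-1)\bar d$.
\end{proof}

\subsection{Continuous Control Design}\label{sec:control}

Let $y_i:[0,\infty)\to\mathbb{R}^n$ be a bounded $\bar v$-Lipschitz reference with $y_i(0)=x_i(0)$. Choose a margin $\mu>0$, a gain $k_i>0$ and a constant $\nu_i>\|v_i(0)\|$. Following \cite{BR}, set
\begin{equation}\label{eq:control}
\begin{aligned}
\xi_i&\coloneqq\frac{x_i-y_i}{\mu},&\alpha_i&\coloneqq-\frac{k_i\xi_i}{1-\|\xi_i\|^2},\\
\zeta_i&\coloneqq\frac{v_i-\alpha_i}{\nu_i},&u_i&\coloneqq g_i-\frac{k_i\zeta_i}{1-\|\zeta_i\|^2}.
\end{aligned}
\end{equation}
The law does not use $\dot y_i$, so the input is continuous across mode switches.

\begin{lemma}\label{lem:track}
Under Assumption~\ref{as:dyn}, the solution of \eqref{eq:dyn}, \eqref{eq:control} exists for all $t\geq0$ and satisfies $\|x_i-y_i\|<\mu$. The signals $x_i$, $v_i$ and $u_i$ are bounded.
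\end{lemma}
\begin{proof}
Drop the index, and consider the maximal solution in the open set $\|\xi\|<1$, $\|\zeta\|<1$, which contains the initial state. Almost everywhere $\mu\dot\xi=\alpha+\nu\zeta-\dot y$, so
\[
\frac\mu2\frac{d}{dt}\|\xi\|^2\leq-\frac{k\|\xi\|^2}{1-\|\xi\|^2}+\nu+\bar v.
\]
The right side is negative near $\|\xi\|=1$, so $\|\xi\|$ stays below a constant less than one. Consequently $x$, $\alpha$, $v$, $\dot\xi$, $\dot\alpha$ and $f(x,v)$ are bounded. Since $\nu\dot\zeta=B^{-1}(u-g-f)-\dot\alpha$, there is a constant $M$ with
\[
\frac\nu2\frac{d}{dt}\|\zeta\|^2\leq-\frac{k\lambda_{\min}(B^{-1})\|\zeta\|^2}{1-\|\zeta\|^2}+M.
\]
Thus $\|\zeta\|$ also stays below a constant less than one. The solution is therefore global, and $u$ is bounded.
\end{proof}

\subsection{Hybrid Control Strategy}\label{sec:hybrid}

Let Assumption~\ref{as:range} hold strictly, and let $\mathcal{X}_\mu$ be the admissible set for the radii $r_i+\mu$ and the ranges $d_{ij}-2\mu$. If $y\in\mathcal{X}_\mu$ and $\|x_i-y_i\|<\mu$ for all $i$, then $x\in\mathcal{X}^\circ$.

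The plan \eqref{eq:plan} contains finitely many distinct configurations, all in $\mathcal{X}^\circ$. We can therefore choose $\mu>0$ so small that they lie in $\mathcal{X}_\mu$ and the modified radii and ranges satisfy Assumption~\ref{as:range}. If \eqref{eq:uniform} holds strictly, we require the modified data to satisfy it too. Fix a reference speed $\bar v>0$. The agents know the task, the radii and the ranges, and they proceed as follows.
\begin{enumerate}
\item They share their initial positions by flooding over $\mathcal{G}(x(0))$. We regard this exchange as instantaneous.
\item Each agent computes the same plan and the same motions in $\mathcal{X}_\mu$ from $c^{\ell-1}$ to $c^\ell$, using Theorem~\ref{th:time} if it applies and Theorem~\ref{th:reach} otherwise. Repeated transitions reuse the same motion, and each is padded by resting to last at least $\bar d$.
\item Each agent runs the concatenated motion $y$ at rate $\bar v$ on a common clock and applies \eqref{eq:control}. The services $\sigma_\ell$ are provided at the time $t_\ell$ at which the $\ell$th transition ends.
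\end{enumerate}
After the first step, each agent needs only its own state and the clock.

\begin{theorem}\label{th:ltl}
Let $n\geq2$, let Assumption~\ref{as:dyn} hold, and let $r_{ij}<d_{ij}$ for all $i\neq j$. For every $x(0)\in\mathcal{X}^\circ$ and every $v(0)$, the inputs sought in Problem~\ref{pr} exist if and only if some word of feasible letters satisfies $\phi$. In that case the above strategy provides them, with $x(t)\in\mathcal{X}^\circ$ for all $t$ and with bounded states and inputs. If \eqref{eq:uniform} holds strictly, then also, with $t_0=0$,
\[
t_\ell-t_{\ell-1}\leq\frac1{\bar v}\Big(\min_{i\in\mathcal{N}}\|c^\ell_i-c^{\ell-1}_i\|+C_nN\bar d\Big).
\]
\end{theorem}
\begin{proof}
If a trajectory in $\mathcal{X}$ satisfies $\phi$, the points $x(t_\ell)$ of Definition~\ref{def:sat} show that all the letters of its word are feasible.

Conversely, if such a word exists, Section~\ref{sec:plan} yields a plan, and Theorem~\ref{th:reach} joins its consecutive configurations in $\mathcal{X}_\mu$. The reference is bounded, as it consists of finitely many distinct motions. By Lemma~\ref{lem:track}, $\|x_i-y_i\|<\mu$ at all times, so $x(t)\in\mathcal{X}^\circ$. The sets $\mathcal{R}_\sigma$ are open and finitely many. For $\mu$ chosen small enough, $y(t_\ell)=c^\ell$ therefore implies $x(t_\ell)\in\mathcal{R}_{\sigma_\ell}$ for all $\ell$. Since $t_\ell\to\infty$, the trajectory satisfies $\phi$. The last claim is Theorem~\ref{th:time} applied to $\mathcal{X}_\mu$.
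\end{proof}

An implementation of Theorem~\ref{th:unfold} need not pass to the limit. For finite $m$, its proof gives finitely many segments and circular arcs, with the same time bound and loss $O(ND^2/m)$. For large $m$, a slight further enlargement of the radii absorbs this loss.

\section{AN ILLUSTRATIVE EXAMPLE}\label{sec:example}

Take $N\geq3$ agents of radius $r$ with a common range $d>2r$, and two points of interest at distance $(N-1)d$. Let $\psi_{ij}$ be the relay service in which agent $i$ covers the first point while agent $j$ covers the second. Consider
\[
\phi=\square\lozenge\psi_{12}\wedge\square\lozenge\psi_{13}\wedge\square\lozenge\psi_{23}.
\]
When $\psi_{ij}$ is provided,
\[
\|x_i-x_j\|>(N-1)d-2r>(N-2)d,
\]
so the connected graph $\mathcal{G}(x)$ is exactly a path with ends $i$ and $j$. The three services force three different paths. Hence no controller that preserves a fixed spanning tree can satisfy $\phi$, and in particular none that preserves the initial edges.

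On the other hand, a file shows that each letter $\{\psi_{ij}\}$ is feasible. By Theorem~\ref{th:ltl}, the task is accomplished from every initial configuration in $\mathcal{X}^\circ$, with time $O(Nd/\bar v)$ between consecutive services.

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:concl}

For spherical agents in free space of dimension at least two that are in range when they touch, connectivity and collision avoidance restrict where a team can be, but never prevent it from passing between two admissible configurations. Under \eqref{eq:uniform}, the passage costs a translation plus time linear in the team size. With strict margins, the realizability of cooperative service tasks thus reduces to a static test on each letter and an emptiness test on an automaton.

We have not treated workspace obstacles, prescribed input bounds, or on-line generation of the reference under communication delays. It also remains open whether a linear time bound holds under Assumption~\ref{as:range} alone.

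\begin{thebibliography}{99}
\bibitem{guo14} M. Guo, J. Tumova, and D. V. Dimarogonas, ``Cooperative decentralized multi-agent control under local LTL tasks and connectivity constraints,'' in \emph{IEEE Conf. on Decision and Control}, 2014.
\bibitem{guo16} M. Guo, J. Tumova, and D. V. Dimarogonas, ``Communication-free multi-agent control under local temporal tasks and relative-distance constraints,'' \emph{IEEE Trans. Automatic Control}, vol.~61, 2016.
\bibitem{VD} C. K. Verginis and D. V. Dimarogonas, ``Mode switching decentralized multi-agent coordination under local temporal logic tasks,'' arXiv:1803.08288, 2018.
\bibitem{sek} P. \c{S}ekercio\u{g}lu, N. De Carli, and D. V. Dimarogonas, ``Safe formation control of open multi-robot systems with connectivity-preserving reconfiguration,'' arXiv:2609.29939, 2026.
\bibitem{ZP} M. M. Zavlanos and G. J. Pappas, ``Distributed connectivity control of mobile networks,'' \emph{IEEE Trans. Robotics}, vol.~24, 2008.
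\bibitem{RG} P. Robuffo Giordano, A. Franchi, C. Secchi, and H. H. B\"ulthoff, ``A passivity-based decentralized strategy for generalized connectivity maintenance,'' \emph{Int. J. Robotics Research}, vol.~32, 2013.
\bibitem{SM} D. P. Spanos and R. M. Murray, ``Motion planning with wireless network constraints,'' in \emph{American Control Conf.}, 2005.
\bibitem{trees} T. Biedl \emph{et al.}, ``A note on reconfiguring tree linkages: Trees can lock,'' \emph{Discrete Applied Mathematics}, vol.~117, pp.~293--297, 2002.
\bibitem{CJ} J. Cantarella and H. Johnston, ``Nontrivial embeddings of polygonal intervals and unknots in 3-space,'' \emph{J. Knot Theory Ramifications}, vol.~7, 1998.
\bibitem{tateo} D. Tateo, J. Banfi, A. Riva, F. Amigoni, and A. Bonarini, ``Multiagent connected path planning: PSPACE-completeness and how to deal with it,'' in \emph{AAAI Conf. on Artificial Intelligence}, 2018.
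\bibitem{DP} A. Dumitrescu and J. Pach, ``Pushing squares around,'' \emph{Graphs and Combinatorics}, vol.~22, 2006.
\bibitem{abel} Z. Abel, H. A. Akitaya, S. D. Kominers, M. Korman, and F. Stock, ``A universal in-place reconfiguration algorithm for sliding cube-shaped robots in a quadratic number of moves,'' in \emph{Symp. on Computational Geometry}, 2024; arXiv:0802.3414.
\bibitem{fekete} S. P. Fekete, P. Kramer, C. Rieck, C. Scheffer, and A. Schmidt, ``Efficiently reconfiguring a connected swarm of labeled robots,'' arXiv:2209.11028, 2022.
\bibitem{CDR} R. Connelly, E. D. Demaine, and G. Rote, ``Straightening polygonal arcs and convexifying polygonal cycles,'' \emph{Discrete Comput. Geom.}, vol.~30, 2003.
\bibitem{KW} R. Kenyon and P. Winkler, ``Branched polymers,'' \emph{Amer. Math. Monthly}, vol.~116, 2009; arXiv:0709.2325.
\bibitem{BR} C. P. Bechlioulis and G. A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol.~50, 2014.
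\bibitem{BK} C. Baier and J.-P. Katoen, \emph{Principles of Model Checking}. MIT Press, 2008.
\bibitem{MP} K. M\'esz\'aros and A. Postnikov, ``Branched polymers and hyperplane arrangements,'' arXiv:0909.4547, 2009.
\bibitem{knuth} D. E. Knuth, \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}, 2nd ed. Addison-Wesley, 1998.
\end{thebibliography}

\end{document}
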